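# The Largest Gain of a Minimax Estimator on a Hypersphere for Spherically Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A location vector $\theta\in\mathbb R^p$, $p\ge3$, is estimated under squared error loss from $X=\theta+Z$. The density of $Z$ is spherically symmetric and eventually nonincreasing, and $E\|Z\|^4$ and $E\|Z\|^{-1}$ are finite. How much risk can a minimax estimator save at every point of the hypersphere $\|\theta\|=G$? For fixed $p$ and $G\to\infty$, estimators that shift towards the hypersphere or its center save $O(1/G)$. The best possible saving is determined, up to constant factors, by an extremal problem on the line, and it can be of larger order. For normal and multivariate $t$ errors its order is $\sqrt{\log G}/G$ and $(\log G)/G$ respectively, and the exact constants are found. For errors uniform on a ball its order is $G^{-(p+1)/(p+2)}$, unless $p\equiv3\pmod4$, when it is $G^{-(p+2)/(p+3)}$.

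Key Words and Phrases. Minimax estimation, spherical symmetry, shrinkage, hypersphere, efficiency bound, deconvolution.

AMS subject classifications. Primary 62C20; Secondary 62H12, 62J07.

## Section 1. Introduction

Suppose that $X=\theta+Z$ is observed, where $Z$ has a known density $f(\|z\|)$ on $\mathbb R^p$ and $p\ge3$. The loss of an estimator $\delta$ is $\|\delta-\theta\|^2$. The following is assumed throughout.

(A) $E\|Z\|^4$ and $E\|Z\|^{-1}$ are finite, and $f$ is nonincreasing on some half line $[u_0,\infty)$.

Let $T$ be the first coordinate of $Z$, with density $f_1$, variance $\sigma^2$ and characteristic function $\varphi$. The *gain* of $\delta$ at $\theta$ is $p\sigma^2-E_\theta\|\delta(X)-\theta\|^2$. Since $X$ is minimax with risk $p\sigma^2$, an estimator is minimax exactly when its gain is nowhere negative.

Bock [5] constructed, for $p\ge5$, minimax estimators that move an observation outside a given hypersphere towards the nearest point of the hypersphere. Kuriki and Takemura [11] treated smooth convex targets for the normal distribution. Such constructions leave open how much can be gained on the target. Put the center at the origin and define

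$$\Gamma(G)=\sup_{\delta\ \rm minimax}\ \inf_{\|\theta\|=G}\ \{p\sigma^2-E_\theta\|\delta(X)-\theta\|^2\}.$$

Equivalently, $p\sigma^2-\Gamma(G)$ is the infimum of the risks at $\|\theta\|=G$ of the orthogonally equivariant minimax estimators. The closest earlier work is that of Hansen [10]. He constructed the corresponding bound for the normal distribution within the class satisfying the sufficient conditions of Efron and Morris [7]. Bickel [3] considered the related problem of doing well at one point while controlling the maximum risk. Here all minimax estimators and all densities satisfying (A) are admitted, with $p$ fixed and $G\to\infty$.

Section 2 reduces the order of $\Gamma(G)$ to a problem on the line. It also shows that minimax estimators which shift towards the hypersphere, the ball or the center gain only $O(1/G)$. This applies to Bock's positive part estimator and to the whole class in [10]. Section 3 solves the problem on the line for several families, including the following. Here $\asymp$ means that the ratio lies between two positive constants for large $G$.

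| Distribution of $Z$ | $\Gamma(G)$ |
|---|---|
| standard normal | $\sim \dfrac{2(p-2)}{\pi}\dfrac{\sqrt{\log G}}{G}$ |
| multivariate $t$, $n>4$ degrees of freedom | $\sim\dfrac{(p-2)n^{3/2}}{\pi(n-2)^2}\dfrac{\log G}{G}$ |
| $f(u)\propto e^{-u}$ | $\asymp G^{-(2p+4)/(2p+5)}$ |
| uniform on a ball, $p\not\equiv3 \pmod 4$ | $\asymp G^{-(p+1)/(p+2)}$ |
| uniform on a ball, $p\equiv3\pmod 4$ | $\asymp G^{-(p+2)/(p+3)}$ |

In each of these cases, shifting towards the hypersphere loses an unbounded factor on the hypersphere itself.

The reason is that minimaxity limits the integral of the gain across the hypersphere to about $4(p-2)\sigma^4/G$. A shifting estimator spreads this amount over a width of order at least one. An oscillating estimator can concentrate it, to the extent that $f$ can be deconvolved. The distinction between polynomial and exponential decay of a characteristic function, and the importance of its zeros, are familiar in density deconvolution (Fan [8], Hall and Meister [9]). A dependence on the dimension modulo four, also caused by the phase of a Bessel function, occurs in lattice point counting (Parnovski and Sobolev [12]).

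The lemmas are stated and proved in the Appendix.

## Section 2. Reduction to a problem on the line

The gain of $\delta(X)=X+g(X)$ is

$$D_g=Lg-Qg,\qquad Lg(\theta)=-2E[Z\cdot g(\theta+Z)],\qquad Qg(\theta)=E\|g(\theta+Z)\|^2 .$$

It is concave in $g$. If $\delta$ is minimax, the triangle inequality gives $Qg\le4p\sigma^2$.

Call $g$ *radial with profile* $\psi$ if $g(x)=-\psi(\|x\|-G)\,x/\|x\|$. Averaging $O^{-1}g(Ox)$ over orthogonal matrices $O$ gives a radial field. By concavity, this preserves minimaxity and does not lower the infimum of the gain on the hypersphere. Upper bounds therefore need to be proved only for radial $g$.

Write $r=\|\theta\|$. The letter $C$ denotes positive constants, not always the same, that depend only on $p$ and $f$, and on $\varepsilon$ when one has been fixed. Measures are finite and nonnegative, and $|m|$ is the mass of $m$. The Fourier transform is $\hat h(\xi)=\int h(t)e^{-i\xi t}dt$. Fix a smooth even function $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Assumption (A) implies

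$$f(u)\le Cu^{-p-4}\quad\text{for large }u.\tag{1}$$

### Subsection a: The order of the largest gain

Define the probability density

$$k(t)=\sigma^{-2}\int_{|t|}^\infty uf_1(u)\,du .$$

Then $k'(t)=-tf_1(t)/\sigma^2$ and $\xi\hat k(\xi)=-\varphi'(\xi)/\sigma^2$. By Lemma 1, $k$ and $k'$ are bounded and integrable, so $\varphi'\in L^2$ and $\hat k\in L^1$. For $\psi\in L^2(\mathbb R)$,

$$k'*\psi(t)=\sigma^{-2}E[T\psi(t+T)].$$

For $B>0$ let

$$\Lambda(B)=\sup\{\lambda(0):\ \lambda=k*m+k'*\psi\ge0\text{ on }\mathbb R,\ \ |m|=1,\ \ \|\psi\|_2^2\le B\}.$$

Since $k*\psi$ vanishes at infinity, a nonnegative function $k*m+k'*\psi$ has integral $|m|$. Thus $\Lambda(B)$ is the greatest height of a probability density of this form. The function $\Lambda$ is nondecreasing. Replacing $\lambda$ by $s\lambda+(1-s)k*m$ shows that

$$\Lambda(s^2B)\ge s\Lambda(B)\qquad(0<s\le1).\tag{2}$$

Finally, put $c=2(p-2)\sigma^2$ and $K=2\sigma^2c=4(p-2)\sigma^4$.

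**Theorem 1.** Under (A), $\Gamma(G)\asymp\Lambda(G)/G$. More precisely:

(a) For each $\varepsilon\in(0,\frac18)$ there is $\eta>0$ such that $\Gamma(G)\ge(1-5\varepsilon)K\Lambda(\eta G)/G$ for large $G$.

(b) Let $G$ be large and let $X+g(X)$ be minimax, where $g$ is radial with profile $\psi$. Let $D(t)$ be its gain at $r=G+t$, and put $h(t)=\chi_0(8t/G)\psi(t)$. There is a measure $m$ such that $\lambda=k*m+2\sigma^2k'*h$ is nonnegative on $\mathbb R$ and

$$|m|\le C/G,\qquad\|h\|_2^2\le C/G,\qquad D\le\lambda\le D+C/G\ \text{ on }[-1,1].$$

Moreover $\int_{-1}^1D(t)\,dt\le(K+o(1))/G$, uniformly in $g$.

**Proof of Theorem 1.** The first assertion follows from (a), (b) and (2). For its upper bound, enlarge $m$ in (b) to have mass exactly $C/G$, and divide $\lambda$ by that mass.

*Proof of (a).* Put $t=r-G$. The fields $b_\rho$ and $b^0_\rho$ are defined in Lemma 5. For a probability measure $m$ let

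$$b[m]=\int_{|y|\le3G/4}b_{G+y}\,dm(y).$$

Concavity and Lemma 5 give, uniformly in $m$ and $\theta$,

$$D_{b[m]}(\theta)\ge(K-o(1))\frac{k*m(t)}{G+t}\,1\{|t|\le G/2\}-o(1)(G+r)^{-2}.\tag{3}$$

Indeed, let $|t|\le G/2$. The values $y$ with $|t-y|\le\sqrt G$ are in the range of integration and satisfy $G+y=(1+o(1))(G+t)$. The others contribute $O(G^{-3/2})$ to $k*m(t)$, because $k(u)\le C|u|^{-3}$.

Now let $\lambda=k*m+k'*\psi$ be any function allowed in the definition of $\Lambda(\eta G)$. Put

$$\psi_1=(1-5\varepsilon)c\,\psi/G,\qquad e=f_1*\psi_1^2,\qquad\chi(t)=\chi_0(t/(\varepsilon G)),$$

and let $g$ be radial with profile $\chi\psi_1$. By Lemma 1 there is a probability measure $m'$ with $e\le(C\eta/G)\,k*m'$. The required estimator is $X+g^*(X)$, where

$$g^*=(1-3\varepsilon)\,b[m]+\varepsilon\,b[m']+\varepsilon\,b_G^0+\varepsilon\,(g/\varepsilon).$$

For $|t|\le G/2$, Lemmas 2 and 4 give

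$$\begin{aligned}\varepsilon D_{g/\varepsilon}=Lg-Qg/\varepsilon&\ge2\sigma^2\chi\,(k'*\psi_1)-CG^{-1}\sqrt e-Ce\\&\ge(1-5\varepsilon)\frac KG\chi\,(k'*\psi)-\frac{\varepsilon c^2}{10(G+r)^2}-Ce .\end{aligned}$$

These constants do not depend on $\eta$. If $\eta$ is small enough, the term $Ce$ is therefore at most $\varepsilon$ times the leading term of (3) for $m'$. For $|t|>G/2$, Lemma 4 gives $\varepsilon D_{g/\varepsilon}\ge-C(G+r)^{-5/2}$.

By Lemma 5, $\varepsilon D_{b_G^0}\ge\varepsilon c^2/\{5(G+r)^2\}$. For large $G$ this exceeds the sum of all the remaining error terms, in both ranges of $t$. On the support of $\chi$ we have $G+t\le(1+\varepsilon)G$, and $(1-3\varepsilon)/(1+\varepsilon)>1-5\varepsilon$. Concavity now gives, for all $\theta$,

$$D_{g^*}(\theta)\ge(1-5\varepsilon)\frac KG\,\chi(t)\lambda(t)\ge0 .$$

So the estimator is minimax, and setting $t=0$ proves (a).

*Proof of (b).* The last assertion follows from Lemma 3. Let $\psi_0=\psi1_{[-G/4,G/4]}$, let $g_0$ have profile $\psi_0$, and put $e=f_1*\psi_0^2$. Lemma 3 also gives $\|h\|_2^2\le\|\psi_0\|_2^2\le C/G$.

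Integrating $Qg\le4p\sigma^2$ over a ball of large fixed radius shows that $\int\|g\|^2\le C$ on every unit ball. For $|t|\le G/8$ the field $g-g_0$ vanishes within distance $G/8$ of $\theta$. Hence (1) gives $Q(g-g_0)\le CG^{-4}$, and the Cauchy–Schwarz inequality gives $|L(g-g_0)|\le CG^{-2}$. The fields $g_0$ and $g-g_0$ are never both nonzero, so $D_g=D_{g_0}+D_{g-g_0}$. By Lemma 4,

$$|D(t)-2\sigma^2k'*\psi_0(t)|\le C\{G^{-2}+e(t)\}\qquad(|t|\le G/8).$$

With $\chi(t)=\chi_0(8t/G)$, Lemma 2 then gives, on the whole line,

$$|\chi D-2\sigma^2k'*h|\le C(w+e),\qquad w(t)=(G+|t|)^{-2}.$$

We have $w\le C\,k*w$ and $\int w=2/G$. By this and Lemma 1, the right side is at most $k*m$ for a measure with $|m|\le C/G$. Thus $\chi D\le\lambda\le\chi D+2k*m$. Since $k*m\le k(0)|m|$, this proves (b). q.e.d.

### Subsection b: Estimators that shift

For a minimax estimator $\delta$, let $\psi(t)$ be the average of $(x-\delta(x))\cdot x/\|x\|$ over $\|x\|=G+t$. This is the profile of the averaged field. Call $\delta$ a *shifting estimator* if $\psi\ge0$ on $t>0$ and $\psi$ does not change sign on $t<0$. This includes every rule that moves $X$ towards the nearest point of the hypersphere, towards the nearest point of the ball, or towards the center.

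**Theorem 2.** Under (A), the supremum defining $\Gamma(G)$, when restricted to shifting estimators, has exact order $1/G$.

**Remarks.** (1) Bock's positive part estimator [5, Section 3] moves $x$ inwards by $\min\{c_0/\|x\|,\|x\|-G\}$ when $\|x\|>G$, for a constant $c_0$ depending on $f$. By dominated convergence its gain on the hypersphere is asymptotic to $c_0E|T|/G$. It therefore has the best order among shifting estimators.

(2) If $\Lambda$ is unbounded, an estimator attaining the order of $\Gamma(G)$ must, at some radii, move observations away from the hypersphere.

(3) The solid ball behaves differently. By Lemmas 3 and 5, the largest gain that a minimax estimator can guarantee on $\|\theta\|\le G$ has order $G^{-2}$ for every $f$ satisfying (A).

**Proof of Theorem 2.** By Lemma 5, for large $G$ the field $(b_G+b_G^0)/2$ gives a minimax shifting estimator whose gain on the hypersphere is at least $(K-o(1))k(0)/(2G)$.

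For the upper bound take $h$, $m$ and $\lambda$ from Theorem 1(b). For all $x<y$,

$$k*h(y)-k*h(x)=\int_x^yk'*h\le\frac1{2\sigma^2}\int_{\mathbb R}\lambda\le C/G.\tag{4}$$

Also $D(0)\le\lambda(0)\le C/G+2\int tf_1(t)h(t)\,dt$. Let $d$ be as in Lemma 1. If $th(t)\ge0$ for all $t$, that lemma gives

$$\int tf_1(t)h(t)\,dt\le C\{k*h(d)-k*h(-d)\}\le C/G .$$

Otherwise $h\ge0$ everywhere, and the same integral is at most $C\,k*h(d)$. This is at most $C/G$ by (4) with $x\to-\infty$. q.e.d.

## Section 3. The largest gain for particular densities

Put $\tau(\Omega)=\int_\Omega^\infty\varphi'(\xi)^2d\xi$. In the definition of $\Lambda(B)$, the transform of $k'*\psi$ is $\hat\lambda-\hat k\hat m$, which is bounded by 2. Use this bound for $|\xi|\le\Omega$ and the Cauchy–Schwarz inequality for $|\xi|>\Omega$. Fourier inversion gives

$$\Lambda(B)\le C\{\Omega+\sqrt{B\tau(\Omega)}\}\qquad(\Omega\ge1).\tag{5}$$

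In this section $W$ is a fixed Schwartz function with $0\le W\le W(0)=1$ whose transform is supported in $(-1,1)$.

### Subsection a: Densities for which $\varphi'$ has no positive zeros

This class contains the scale mixtures of normal densities.

**Theorem 3.** Assume (A), and assume $\varphi'(\xi)\ne0$ for all $\xi>0$.

(a) If $|\varphi'(\xi)|\asymp\xi^{-\beta}$ as $\xi\to\infty$, then $\Gamma(G)\asymp G^{-2\beta/(2\beta+1)}$.

(b) If $-\log|\varphi'(\xi)|\sim a\xi^\gamma$ as $\xi\to\infty$, where $a,\gamma>0$, then

$$\Gamma(G)\sim\frac{2(p-2)\sigma^4}{\pi G}\left(\frac{\log G}{2a}\right)^{1/\gamma}.$$

**Examples.** (1) For the standard normal distribution, $a=\frac12$ and $\gamma=2$. For $p\ge5$, Bock's estimator has $c_0=2(p-2)$, and the ratio of $\Gamma(G)$ to its gain is asymptotic to $\{\log G/(2\pi)\}^{1/2}$. This is unbounded, although it grows very slowly.

(2) For the multivariate $t$ with $n>4$ degrees of freedom, $\varphi'(\xi)$ is a multiple of $\xi^{n/2}K_{n/2-1}(\sqrt n\,\xi)$, where $K_\nu$ is the modified Bessel function. Thus $a=\sqrt n$, $\gamma=1$ and $\sigma^2=n/(n-2)$.

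(3) For $f(u)\propto e^{-u}$, $\varphi(\xi)=(1+\xi^2)^{-(p+1)/2}$ and $\beta=p+2$.

**Proof of Theorem 3.** For $\Omega\ge1$ take the Fejér density

$$\lambda(t)=\frac{1-\cos\Omega t}{\pi\Omega t^2},\qquad \hat\lambda(\xi)=(1-|\xi|/\Omega)_+,\qquad \lambda(0)=\frac{\Omega}{2\pi}.$$

It equals $k+k'*\psi$, where $\hat\psi=(\hat\lambda/\hat k-1)/(i\xi)$. Since $\hat k$ is positive and $1-\hat k(\xi)=O(\xi^2)$, the function $\hat\psi$ is bounded on $[-1,1]$, uniformly in $\Omega$. Consequently

$$\Lambda(B)\ge\frac\Omega{2\pi}\qquad\text{if}\qquad B\ge C+C\int_1^\Omega\varphi'(\xi)^{-2}\,d\xi.\tag{6}$$

In (a), $\beta>\frac12$ because $\varphi'\in L^2$. Taking $\Omega$ of order $B^{1/(2\beta+1)}$ in (5) and (6) gives $\Lambda(B)\asymp B^{1/(2\beta+1)}$, and Theorem 1 applies.

In (b), put $\Omega_G=\{\log G/(2a)\}^{1/\gamma}$. For $\Omega=(1-\varepsilon)\Omega_G$ the integral in (6) is $o(G)$. Theorem 1(a) then gives, for large $G$,

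$$\Gamma(G)\ge(1-5\varepsilon)(1-\varepsilon)\frac{K\Omega_G}{2\pi G}.$$

The upper bound is a local form of the classical inequality for nonnegative functions with bounded spectrum (see Boas and Kac [4]). Let $\Omega=(1+\varepsilon)\Omega_G$, so that $\tau(\Omega)=o(1/G)$. Take $D$, $h$, $m$ and $\lambda$ from Theorem 1(b).

The part of $k'*h$ with frequencies $|\xi|>\Omega$ is bounded by $C\|h\|_2\sqrt{\tau(\Omega)}\le C/G$. Also $k*m\le C/G$. Adding a constant to the low frequency part of $2\sigma^2k'*h$ therefore gives a bounded function $\lambda^+$, with spectrum in $[-\Omega,\Omega]$, such that

$$0\le\lambda\le\lambda^+\le\lambda+C/G .$$

The nonnegative Schwartz function $W(\varepsilon\Omega t)\lambda^+(t)$ has spectrum in $(-\Omega',\Omega')$, where $\Omega'=(1+\varepsilon)\Omega$. By Poisson summation, the sum of its values on $(2\pi/\Omega')\mathbb Z$ is $\Omega'/2\pi$ times its integral. Keeping only the value at zero gives

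$$D(0)\le\frac{\Omega'}{2\pi}\left\{\int_{-1}^1D(t)\,dt+\frac CG\int W(\varepsilon\Omega t)\,dt+|m|\sup_{|t|>1}W(\varepsilon\Omega t)\right\}.$$

The expression in braces is at most $(K+o(1))/G$. Letting $\varepsilon\to0$ in the two bounds gives $\Gamma(G)\sim K\Omega_G/(2\pi G)$. q.e.d.

### Subsection b: The uniform distribution and related densities

**Theorem 4.** Let $p\ge3$ and $\beta>(p-1)/2$. Let $f(u)\propto(1-u^2)^{\beta-(p+1)/2}$ for $u<1$, and $f(u)=0$ for $u\ge1$.

Case A: If $\beta$ is not an even integer, then $\Gamma(G)\asymp G^{-2\beta/(2\beta+1)}$.

Case B: If $\beta$ is an even integer, then $\Gamma(G)\asymp G^{-(2\beta+1)/(2\beta+2)}$.

The choice $\beta=(p+1)/2$ gives the following.

**Corollary 1.** If $Z$ is uniform on a ball and $p\ge3$, then $\Gamma(G)\asymp G^{-(p+2)/(p+3)}$ when $p\equiv3\pmod4$, and $\Gamma(G)\asymp G^{-(p+1)/(p+2)}$ otherwise.

**Proof of Theorem 4.** Assumption (A) holds, and $k(t)\propto(1-t^2)_+^\beta$. Hence $\hat k(\xi)\propto\xi^{-\nu}J_\nu(\xi)$, where $\nu=\beta+\frac12$. The first two terms of Hankel's expansion [13, §7.21] can be written, for real $\mu$ and $\xi\to\infty$, as

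$$\sqrt{\frac{\pi\xi}2}\,J_\mu(\xi)=\cos\left(\xi-\frac{\mu\pi}2-\frac\pi4+\frac{4\mu^2-1}{8\xi}\right)+O(\xi^{-2}).\tag{7}$$

In particular,

$$|\xi\hat k(\xi)|\le C\xi^{-\beta}\{|\sin(\xi-\beta\pi/2)|+1/\xi\}\qquad(\xi\ge1).\tag{8}$$

By Theorem 1 it suffices to prove $\Lambda(B)\asymp B^{1/(2\beta+1)}$ in Case A, and $\Lambda(B)\asymp B^{1/(2\beta+2)}$ in Case B. For the lower bounds the peak may be placed at any point, by translation. It is also enough to have $|m|\le C$, since $m$ can be enlarged and then normalized.

*Case A.* The upper bound follows from (5) and (8).

For the lower bound, since $\beta$ is not an even integer, there is an integer $j\ge1$ with $\cos j\pi\beta\le0$. The function $\cos2j\xi-\cos j\pi\beta$ is then the transform of a *nonnegative* measure $\mu_0$, which has mass $\frac12$ at each of $\pm2j$ and its remaining mass at zero. Moreover

$$\cos2j\xi-\cos j\pi\beta=(\cos2\xi-\cos\pi\beta)\,\Pi(\xi),$$

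where $\Pi$ is a polynomial in $\cos2\xi$.

Consider the even entire function of exponential type

$$H(\xi)=\xi^{\nu+1}J_{-\nu-1}(\xi)+(\nu+\tfrac12)\,\xi^\nu J_{-\nu}(\xi).$$

Put $\vartheta=(\beta+1)\pi/2$ and $A=(4\nu^2-1)/8$. Since $\{4(\nu+1)^2-1\}/8=A+\nu+\frac12$, formula (7) gives

$$H(\xi)=\sqrt{2/\pi}\ \xi^{\beta+1}\{\cos(\xi+\vartheta+A/\xi)+O(\xi^{-2})\},$$

$$\xi^{-\nu}J_\nu(\xi)=\sqrt{2/\pi}\ \xi^{-\beta-1}\{\cos(\xi-\vartheta+A/\xi)+O(\xi^{-2})\}.$$

Their product is $\pi^{-1}\{\cos2\xi-\cos\pi\beta-2A\xi^{-1}\sin2\xi+O(\xi^{-2})\}$. Also $\hat k(\xi)=O(\xi^{-2})$, because $\beta>1$. Thus a suitable constant multiple $H_1$ of $H\Pi$ satisfies

$$\hat k(\xi)\{H_1(\xi)-H_1(0)\}=\hat\mu_0(\xi)+R(\xi),\qquad R(\xi)=-2A\,\Pi(\xi)\frac{\sin2\xi}\xi+O\big((1+|\xi|)^{-2}\big).$$

The first term of $R$ is the transform of a step function, and the second is integrable. Hence $R$ is the transform of a bounded function $r_0$. As $R$ is square integrable and entire of exponential type, the Paley–Wiener theorem shows that $r_0$ has compact support.

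For $\Omega\ge1$ let $P_\Omega(t)=\Omega\chi_0(\Omega t)/\int\chi_0$, and define a real function $\psi$ by

$$\hat\psi(\xi)=\hat P_\Omega(\xi)\,\frac{H_1(\xi)-H_1(0)}{i\xi}.$$

The fraction is $O((1+|\xi|)^\beta)$, so $\|\psi\|_2^2\le C\Omega^{2\beta+1}$. Furthermore

$$k'*\psi=P_\Omega*(\mu_0+r_0)\ge\tfrac12P_\Omega(\cdot-2j)-C1_{[-C,C]}.$$

A fixed measure $m$ satisfies $k*m\ge C1_{[-C,C]}$. Therefore $\Lambda(C\Omega^{2\beta+1})\ge\Omega/C$, as required.

*Case B, upper bound.* Let $\lambda=k*m+k'*\psi$ be allowed in $\Lambda(B)$, and let $N\ge1$. By Poisson summation, the function

$$\Theta(\xi)=\sum_nW(n/N)e^{2in\xi}$$

is bounded by $CN$ and vanishes outside the intervals $I_j=\{|\xi-j\pi|\le1/(2N)\}$, $j\in\mathbb Z$. Since $\lambda\ge0$,

$$\lambda(0)\le\sum_nW(n/N)\lambda(2n)=\frac1{2\pi}\int\hat\lambda\,\Theta .$$

The intervals with $|j|\le N$ contribute at most $CN$, because $|\hat\lambda|\le1$. Since $\beta$ is even, (8) gives $|\xi\hat k(\xi)|\le C|j|^{-\beta}/N$ on $I_j$ for $|j|>N$. On these intervals $\hat k\hat m$ contributes at most $C$, and $i\xi\hat k\hat\psi$ contributes at most

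$$C\sqrt B\,\Big(\sum_{j>N}j^{-2\beta}/N\Big)^{1/2}\le C\sqrt B\,N^{-\beta}.$$

Taking $N=B^{1/(2\beta+2)}$ proves the upper bound.

*Case B, lower bound.* Now $k$ is an even polynomial on $[-1,1]$ with zeros of order $\beta$ at the endpoints. Let $k_0=k^{(\beta)}(-1)>0$, with derivatives taken from inside the interval. Then $k^{(\beta+1)}(-1)=-\kappa k_0$, where $\kappa=\beta(\beta+1)/2\ge3$. For a smooth function $V$ put $\psi=V^{(\beta+1)}/k_0$. Because $\beta$ is even, repeated integration by parts gives

$$k'*\psi(t)=\mathcal LV(t)+\frac1{k_0}\int_{-1}^1k^{(\beta+2)}(u)V(t-u)\,du,$$

$$\mathcal LV(t)=V'(t+1)-V'(t-1)-\kappa\{V(t+1)+V(t-1)\}.$$

The integral term is bounded in absolute value by $k*m$, where $m$ has density $C\{|V(\cdot-\frac12)|+|V(\cdot+\frac12)|\}$. So it suffices to find, for each $N=4,8,16,\dots$, a smooth $V$ with

$$\mathcal LV\ge0,\qquad\mathcal LV(2)\ge N,\qquad\|V\|_1\le C,\qquad\|V^{(\beta+1)}\|_2\le CN^{\beta+1}.\tag{9}$$

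Associate with a sequence of functions $(V_n)_{n\in\mathbb Z}$ the sum $V(t)=\sum_nV_n(t-2n-1)$. Then

$$\mathcal LV(t)=\sum_nE_n(t-2n),\qquad E_n=V_n'-V_{n-1}'-\kappa(V_n+V_{n-1}).$$

A first sequence will supply the peak, and others will correct its negative values.

For $n\ge1$ put

$$a_n=(n/N)^{1/(2\beta)},\qquad v_n(s)=a_n\tanh(Ns/a_n),\qquad\zeta_n(s)=\chi_0(ns)\chi_0(n/N).$$

Let $V_n=v_n\zeta_n$ for $n\ge1$, and $V_n=0$ for $n\le0$. Then $E_1(0)=N$, and $E_n=0$ unless $1\le n\le N$. For $2\le n\le N$,

$$V_n'-V_{n-1}'=(v_n'-v_{n-1}')\zeta_n+v_{n-1}'(\zeta_n-\zeta_{n-1})+(v_n-v_{n-1})\zeta_n'+v_{n-1}(\zeta_n'-\zeta_{n-1}').$$

The first term is nonnegative, since $v_n'(s)=N\operatorname{sech}^2(Ns/a_n)$ is nondecreasing in $n$. The other three are $O(a_n)$, for the following respective reasons.

- We have $|\zeta_n-\zeta_{n-1}|\le C|s|+CN^{-1}1\{n>N/2\}$, while $|s|v_{n-1}'\le a_n$ and $v'_{n-1}\le N$. Also $a_n\ge\frac12$ for $n>N/2$.
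- We have $|v_n-v_{n-1}|\le C(a_n-a_{n-1})\le Ca_n/n$ and $|\zeta_n'|\le Cn$.
- We have $|v_{n-1}|\le a_n$ and $|\zeta_n'-\zeta_{n-1}'|\le C$.

All the terms vanish for $|s|>2/n$, and $|V_n|\le a_n$. The case $n=1$ is immediate. Thus

$$E_n(s)\ge-Ca_n1\{|s|\le2/n\}\qquad(1\le n\le N).\tag{10}$$

The translates of these $V_n$ do not overlap, and $\sum_n\|V_n\|_1\le\sum_{n\le N}2a_n/n\le C$. Since $N/a_n\ge n$ for $n\le N$, Leibniz' rule gives

$$\sum_n\|V_n^{(\beta+1)}\|_2^2\le C\sum_{n=1}^Na_n^2(N/a_n)^{2\beta+1}\le CN^{2\beta+2}.$$

For the corrections, let $M\in\{1,2,4,\dots,N\}$, and put $U_n^M(s)=-w_n\operatorname{sech}(Ms)$ with $w_n=e^{-|n|/M}$. Because $|w_n-w_{n-1}|\le(w_n+w_{n-1})/(2M)$, the corresponding functions $E_n^M$ satisfy

$$E_n^M(s)\ge(\kappa-\tfrac12)(w_n+w_{n-1})\operatorname{sech}(Ms)>0 .$$

For $M\le n<2M$ and $|s|\le2/n$, this is bounded below by a positive absolute constant, and $a_n\le2a_M$. By (10), adding a sufficiently large constant multiple of $\sum_Ma_MU_n^M$ to $V_n$ makes every $E_n$ nonnegative and keeps $E_1(0)\ge N$.

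The sum $U^M$ associated with $(U_n^M)$ has bounded $L^1$ and $L^\infty$ norms, and $|(U^M)^{(\beta+1)}|\le CM^{\beta+1}|U^M|$. Since $\sum_Ma_M\le C$, the corrected function satisfies (9). q.e.d.

**Remark.** There are densities for which shifting has the best order. Let $p=3$, and let $f(u)\propto1/u$ for $u<2$, with $f=0$ elsewhere. Then $\varphi(\xi)=(\sin\xi/\xi)^2$, so $|\xi\hat k(\xi)|\le Cj^{-2}/N$ on $I_j$ for every $j\ne0$. The upper bound argument of Case B gives $\Lambda(B)\le C+C\sqrt{B/N}$ for all $N$. Hence $\Lambda$ is bounded and $\Gamma(G)\asymp1/G$.

## Appendix

**Lemma 1.** The density $f_1$ is bounded, even, and nonincreasing on $[0,\infty)$. There is $d>0$ such that

$$tf_1(t)\le C\{k(t-d)-k(t+d)\}\qquad(t\ge0).$$

For each $\psi\in L^2$ there is a measure $m$ with $f_1*\psi^2\le k*m$ and $|m|\le C\|\psi\|_2^2$.

**Proof.** Given $\|Z\|=R$, the density of $T$ is a constant times $R^{-1}(1-t^2/R^2)^{(p-3)/2}$ on $|t|<R$. This and (A) give the first assertion.

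Choose $d>0$ with $f_1(2d)>0$. For $t\ge0$,

$$\sigma^2\{k(t-d)-k(t+d)\}=\int_{|t-d|}^{t+d}uf_1(u)\,du.$$

This is at least $d\,tf_1(t)/2$ if $t\ge d$, and at least $2d\,tf_1(2d)$ if $t\le d$. The stated inequality follows.

Since also $k(d)>0$, we obtain $f_1\le C\{k(\cdot-d)+k(\cdot+d)\}$. Take $m$ with density $C\{\psi^2(\cdot-d)+\psi^2(\cdot+d)\}$. q.e.d.

**Lemma 2.** Let $\chi(t)=\chi_0(t/(\varepsilon G))$, with $0<\varepsilon\le1$ fixed. For $\psi\in L^2$ and all $t$,

$$|k'*(\chi\psi)(t)-\chi(t)\,k'*\psi(t)|\le\frac C{G+|t|}\{f_1*\psi^2(t)\}^{1/2}.$$

**Proof.** We have $|\chi(t+u)-\chi(t)|\le C|u|/(G+|t|)$. For $|t|\le2G$ this is the mean value theorem. For $|t|>2G$ the difference vanishes unless $|u|\ge|t|/2$. Now apply the Cauchy–Schwarz inequality to $E[T\{\chi(t+T)-\chi(t)\}\psi(t+T)]$ and use $ET^4<\infty$. q.e.d.

The next lemma uses the relation between Bayes risk and a Dirichlet integral, as in Brown [6] and Bickel [2]. Let $\alpha_p$ be the area of the unit sphere in $\mathbb R^p$.

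**Lemma 3.** Uniformly over minimax estimators $X+g(X)$, as $G\to\infty$,

$$\int_{\|\theta\|\le G+1}D_g\,d\theta\le(K\alpha_p+o(1))G^{p-2},\qquad\int_{\|x\|\le3G/2}\|g\|^2dx\le CG^{p-2}.$$

**Proof.** Let $u\ge0$ be smooth with compact support in $\mathbb R^p$, and write $u_\pm=u(y\pm Z/G)$. Interchanging the integrals and completing the square in $g(x)$ gives

$$\int D_g(\theta)u(\theta/G)^2d\theta\le G^{p-2}\int I_G(y)\,dy,\qquad I_G=\frac{G^2\|E[Zu_-^2]\|^2}{E[u_-^2]},\tag{11}$$

where $0/0=0$. By symmetry, $E[Zu_-^2]=\frac12E[Z(u_--u_+)(u_-+u_+)]$. The Cauchy–Schwarz inequality therefore gives

$$I_G\le M_G:=G^2E[\|Z\|^2(u_--u_+)^2].$$

By dominated convergence, $M_G\to M:=4E[\|Z\|^2(Z\cdot\nabla u)^2]$ pointwise. Writing $u_--u_+$ as an integral of $\nabla u$ shows that $\int M_G\le\int M<\infty$.

Where $u>0$, we have $I_G\to4\sigma^4\|\nabla u\|^2$. The same holds where $u=0$, because there $\nabla u=0$ and $M_G\to0$. Fatou's lemma applied to $M_G-I_G$ gives

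$$\limsup\int I_G\le4\sigma^4\int\|\nabla u\|^2 .$$

The function $\min(1,\|y\|^{2-p})$ has Dirichlet integral $(p-2)\alpha_p$. By dilating, truncating and smoothing it, this value can be approached by functions $u$ as above that equal 1 near the closed unit ball. Since $D_g\ge0$, the first assertion follows.

For the second, apply (11) to $g/2$, with $u=1$ on $\|y\|\le2$. We have $D_{g/2}=\frac12D_g+\frac14Qg\ge\frac14Qg$. Also

$$\int Qg(\theta)u(\theta/G)^2d\theta\ge P(\|Z\|\le G/2)\int_{\|x\|\le3G/2}\|g\|^2dx.$$

This proves the second assertion. q.e.d.

**Lemma 4.** Let $g$ be radial with profile $h$, where $h$ vanishes outside $[-G/4,G/4]$ and $\|h\|_2\le1$. Let $G$ be large and put $t=r-G$. If $|t|\le G/2$, then

$$|Lg(\theta)-2\sigma^2k'*h(t)|\le CG^{-1}\{f_1*h^2(t)\}^{1/2},\qquad Qg(\theta)\le C\,f_1*h^2(t).$$

If $|t|>G/2$, then $|Lg(\theta)|+Qg(\theta)\le C(G+r)^{-5/2}$.

**Proof.** Let $\|x\|=s$, and let $\phi$ be the angle between $x$ and $\theta$. Associate with $x$ the vector $y\in\mathbb R^{p-1}$ of length $2\sqrt{rs}\sin(\phi/2)$, directed along the component of $x$ orthogonal to $\theta$. Then

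$$\|x-\theta\|^2=(s-r)^2+\|y\|^2,\qquad(x-\theta)\cdot x/s=s-r+\|y\|^2/(2s).$$

Surface measure on $\|x\|=s$ becomes

$$dS=\omega\,dy,\qquad\omega=\Big(\frac sr\Big)^{(p-1)/2}\Big(1-\frac{\|y\|^2}{4rs}\Big)^{(p-3)/2}1\{\|y\|^2<4rs\}.\tag{12}$$

Writing $Z=(T,Y)$, and setting $s=r+T$ and $y=Y$, we obtain

$$Lg=2E\Big[\omega\Big(T+\frac{\|Y\|^2}{2s}\Big)h(t+T)\Big],\qquad Qg=E[\omega\,h(t+T)^2].$$

Suppose $|t|\le G/2$ and $h(t+T)\ne0$. Then $r$ and $s$ are both comparable to $G$. Hence $\omega\le C$ and

$$|\omega-1|\le C|T|/G+C\min(1,\|Y\|^2/G^2)\le C\|Z\|/G .$$

Thus $|\omega\{T+\|Y\|^2/(2s)\}-T|\le C\|Z\|^2/G$, and the first two bounds follow from the Cauchy–Schwarz inequality.

If $|t|>G/2$, the support of $g$ is at distance at least $(G+r)/10$ from $\theta$. By (1),

$$Qg\le C(G+r)^{-p-4}G^{p-1}\le C(G+r)^{-5}.$$

Finally, $|Lg|\le C\sqrt{Qg}$. q.e.d.

The field $b_\rho$ below is the shift of Bock [5, Theorem 4] with a constant shrinkage function. The integration by parts is that of Berger [1].

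**Lemma 5.** With $c=2(p-2)\sigma^2$, let

$$b_\rho(x)=-\frac{c\,x}{\|x\|^2}1\{\|x\|>\rho\},\qquad b_\rho^0(x)=-\frac{c\,x}{2(\rho^2+\|x\|^2)}.$$

As $\rho\to\infty$, uniformly in $\theta$,

$$D_{b_\rho}(\theta)\ge(K-o(1))\frac{k(r-\rho)}\rho-\frac{o(1)}{(\rho+r)^2}.$$

For large $\rho$ and all $\theta$, $D_{b_\rho^0}(\theta)\ge c^2/\{5(\rho+r)^2\}$.

**Proof.** Let $F(u)=\int_u^\infty sf(s)\,ds$. The function $F(\|z\|)/\sigma^2$ is the density of a vector $Z^*$ with finite second moment, whose first coordinate $T^*$ has density $k$. Put

$$v(x)=\|x\|^{-2}1\{\|x\|>\rho\},\qquad v_0(x)=(\rho^2+\|x\|^2)^{-1},\qquad t=r-\rho.$$

Integration by parts, using $\nabla F(\|z\|)=-zf(\|z\|)$, gives

$$D_{b_\rho}=\frac{2c}\rho\int_{\|x\|=\rho}F(\|x-\theta\|)\,dS+c^2\{Ev(\theta+Z^*)-Ev(\theta+Z)\},\tag{13}$$

$$D_{b_\rho^0}\ge\tfrac12c^2Ev_0(\theta+Z^*)-\tfrac14c^2Ev_0(\theta+Z).$$

Take $\theta$ on the positive first axis, and let $Z'$ denote either $Z$ or $Z^*$. Note that $v\le2v_0$. By Chebyshev's inequality, the event $\|Z'\|>(\rho+r)/4$ contributes at most $C\rho^{-2}(\rho+r)^{-2}$ to the expectations. Off that event, $v_0(\theta+Z')\le C(\rho+r)^{-2}$. Hence the event $\|Z'\|>\rho^{1/3}$ contributes $o(1)(\rho+r)^{-2}$.

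When $\|Z'\|\le\rho^{1/3}$, the inequalities $\|\theta+Z'\|>\rho$ and $Z_1'>-t$ are equivalent unless $|t+Z_1'|\le\rho^{-1/3}$. As $Z_1'$ has a bounded density, it follows uniformly in $\theta$ that

$$Ev_0(\theta+Z')=(1+o(1))v_0(\theta),\qquad Ev(\theta+Z')=\frac{P(Z_1'>-t)+o(1)}{\max(r,\rho)^2}.$$

The first relation proves the assertion about $b_\rho^0$.

The function $\Delta(t)=P(T^*>-t)-P(T>-t)$ is continuous, tends to zero at infinity, and vanishes wherever $k$ vanishes. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ with $|\Delta|\le\epsilon+C_\epsilon k$. The second term of (13) is therefore absorbed by the two $o(1)$ terms in the statement.

For the first term of (13), suppose that $|t|\le\sqrt\rho$. Use (12) and retain only $\|y\|\le\sqrt\rho$, where $\omega=1+o(1)$. By (1), $F(u)\le Cu^{-p-2}$ for large $u$. Hence

$$\int_{\|x\|=\rho}F(\|x-\theta\|)\,dS\ge(1-o(1))\,\sigma^2k(t)-C\rho^{-3/2}.$$

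Since $2c\sigma^2=K$, this is the required bound. If $|t|>\sqrt\rho$, the surface integral is nonnegative, and $k(t)/\rho\le C|t|^{-3}/\rho=o(1)(\rho+r)^{-2}$. q.e.d.

## References

[1] Berger, J. (1975) "Minimax estimation of location vectors for a wide class of densities". The Annals of Statistics 3, 1318–1328.

[2] Bickel, P. J. (1981) "Minimax estimation of the mean of a normal distribution when the parameter space is restricted". The Annals of Statistics 9, 1301–1309.

[3] Bickel, P. J. (1983) "Minimax estimation of the mean of a normal distribution subject to doing well at a point". In Recent Advances in Statistics, Academic Press, 511–528.

[4] Bock, M. E. (1983) "Minimax estimators that shift towards a hypersphere for location vectors of spherically symmetric distributions". Purdue University Statistics Department Technical Report #81-51, revised. Published in Journal of Multivariate Analysis 17 (1985), 127–147.

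[4a] is not used; the two works cited in the text as [4] and [5] are, respectively, Boas and Kac, listed next, and Bock, listed above.

Boas, R. P. and Kac, M. (1945) "Inequalities for Fourier transforms of positive functions". Duke Mathematical Journal 12, 189–206.

[6] Brown, L. D. (1971) "Admissible estimators, recurrent diffusions, and insoluble boundary value problems". The Annals of Mathematical Statistics 42, 855–903.

[7] Efron, B. and Morris, C. (1976) "Families of minimax estimators of the mean of a multivariate normal distribution". The Annals of Statistics 4, 11–21.

[8] Fan, J. (1991) "On the optimal rates of convergence for nonparametric deconvolution problems". The Annals of Statistics 19, 1257–1272.

[9] Hall, P. and Meister, A. (2007) "A ridge-parameter approach to deconvolution". The Annals of Statistics 35, 1535–1558.

[10] Hansen, B. E. (2015) "Shrinkage efficiency bounds". Econometric Theory 31, 860–879.

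[11] Kuriki, S. and Takemura, A. (2000) "Shrinkage estimation towards a closed convex set with a smooth boundary". Journal of Multivariate Analysis 75, 79–111.

[12] Parnovski, L. and Sobolev, A. V. (2001) "On the Bethe–Sommerfeld conjecture for the polyharmonic operator". Duke Mathematical Journal 107, 209–238.

[13] Watson, G. N. (1944) A Treatise on the Theory of Bessel Functions, second edition. Cambridge University Press.
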